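# Projection onto the Unit Dual Quaternion Set by Completing Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Chen and Li proved that the Euclidean projection of a dual quaternion onto the unit dual quaternion set can be computed from the real roots of a quartic, provided that the standard part is not a real multiple of the dual part. We give a short proof of this theorem from one sum-of-squares identity and the intermediate value theorem. It needs no compactness argument, constraint qualification or elimination in a system of optimality conditions. Under the same hypothesis, it also shows that the projection is unique and identifies the root that produces it. The identity describes the projections of all remaining inputs as well. Finally, we recover the convergence theorem for their proximal linearized algorithm for hand-eye calibration by a condensed form of the standard descent argument: the stationarity residuals tend to zero, without a boundedness assumption.

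**Key words:** *unit dual quaternion, nonconvex projection, sum of squares, proximal linearized algorithm, hand-eye calibration*

**Mathematics Subject Classification:** *65K05, 90C26, 90C30*

## 1 Introduction

Dual quaternions go back to Clifford [3]. Those of unit length encode rigid motions of three-dimensional space, so fitting a motion to data leads to optimization over the unit dual quaternion set. A basic example is hand-eye calibration, in which one seeks the pose of a camera relative to the robot gripper that carries it.

Shiu and Ahmad [11] solved the calibration equation by finding the rotation first and the translation afterwards. Daniilidis [4] found both together by means of dual quaternions. Li, Chen and Li [5] proposed an iterative method that projects a gradient step onto the unit dual quaternion set. Their analysis has two principal results.

- **The projection theorem** [5, Theorem 3.2]. If $\boldsymbol a$ is not a real multiple of $\boldsymbol a'$, then an explicit algorithm based on a quartic equation computes the projection of $\boldsymbol a+\epsilon\boldsymbol a'$.
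- **The convergence theorem** [5, Theorem 4.3]. The stationarity residual of the iteration tends to zero along every bounded subsequence.

The projection theorem is the part specific to dual quaternions, and the iteration is built on it. In [5] it is obtained by writing the Karush–Kuhn–Tucker (KKT) system, reducing it to two polynomial equations in the multipliers, and eliminating one multiplier. Separate arguments show that a real root exists and that a denominator does not vanish. The closest later work is that of Li, Cui and Xie [6]. They establish the existence of a minimizer and a constraint qualification, and treat all inputs in four cases. In the main case they perform the same elimination and select the best candidate.

In this paper, we prove the projection theorem by exhibiting a minimizer. A fixed point of a continuous map of an interval gives a feasible point, and completing two squares shows that this point is globally optimal. The quartic is the fixed point equation with its denominator cleared and both sides squared. The proof uses no result of [5] or [6], and no theorem of optimization.

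Certifying a global minimum by completing squares in a Lagrangian is a classical idea. It is used for the trust-region subproblem by Moré and Sorensen [7], whose "hard case" corresponds to our case $r=0$. Related projections onto bilinear constraint sets are studied by Bauschke, Lal and Wang [2]. The quartic and the algorithm are due to [5], and the degenerate inputs were solved in [6]. Our contribution is the short proof, together with the uniqueness and root selection statements that it yields. We also prove the convergence theorem in full. That argument is the usual one for projected gradient methods [1, 8], and we claim no new idea for it.

Section 2 fixes notation. Section 3 proves the projection theorem, Section 4 proves the convergence theorem, and Section 5 concludes.

## 2 Preliminary on Dual Quaternions

A dual quaternion has the form $\breve{\boldsymbol q}=\boldsymbol q+\epsilon\boldsymbol q'$, where $\boldsymbol q,\boldsymbol q'$ are quaternions and $\epsilon$ is a central element with $\epsilon^2=0$. We identify $\boldsymbol q,\boldsymbol q'$ with their coordinate vectors $\mathbf q,\mathbf q'\in\mathbb R^4$ and write $\operatorname{vec}\breve{\boldsymbol q}=(\mathbf q,\mathbf q')\in\mathbb R^8$. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices.

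The product of $\breve{\boldsymbol q}$ with its conjugate $\bar{\boldsymbol q}+\epsilon\bar{\boldsymbol q}'$ is $\|\mathbf q\|^2+2\epsilon\,\mathbf q^\top\mathbf q'$. The unit dual quaternions, for which this product is $1$, therefore form the set

$$
\Omega=\{(\mathbf q,\mathbf q')\in\mathbb R^8:\ \|\mathbf q\|=1,\ \mathbf q^\top\mathbf q'=0\}.
$$

## 3 Projection onto the Unit Dual Quaternion Set

Fix $\mathbf a,\mathbf a'\in\mathbb R^4$. A *projection* of $(\mathbf a,\mathbf a')$ is a minimizer over $\Omega$ of

$$
D(\mathbf q,\mathbf q')=\|\mathbf q-\mathbf a\|^2+\|\mathbf q'-\mathbf a'\|^2 .
$$

For $\mu\in\mathbb R$, put $\mathbf w_\mu=\mathbf a-\mu\mathbf a'$. The first lemma constructs a point, and the second shows that it is optimal.

**Lemma 3.1.** *There exist a unit vector $\mathbf u$ and real numbers $\mu$ and $r\ge0$ such that*

$$
\mathbf w_\mu=r\mathbf u,\qquad \mathbf u^\top\mathbf a'=\mu. \tag{3.1}
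$$

*Proof.* Let $J=[-\|\mathbf a'\|,\|\mathbf a'\|]$, which is the set of values of $\mathbf u^\top\mathbf a'$ over all unit vectors $\mathbf u$. If $\mathbf w_\mu$ does not vanish on $J$, then $\mu\mapsto\mathbf w_\mu^\top\mathbf a'/\|\mathbf w_\mu\|$ maps $J$ continuously into itself. By the intermediate value theorem it has a fixed point $\mu$, and we take $r=\|\mathbf w_\mu\|$ and $\mathbf u=\mathbf w_\mu/r$. If $\mathbf w_\mu=\mathbf 0$ for some $\mu\in J$, we take $r=0$ and any unit vector $\mathbf u$ with $\mathbf u^\top\mathbf a'=\mu$. □

**Lemma 3.2.** *Let $\mathbf u,\mu,r$ be as in Lemma 3.1, and put $\mathbf u'=\mathbf a'-\mu\mathbf u$. Then $(\mathbf u,\mathbf u')\in\Omega$, and every $(\mathbf q,\mathbf q')\in\Omega$ satisfies*

$$
D(\mathbf q,\mathbf q')=D(\mathbf u,\mathbf u')+r\|\mathbf q-\mathbf u\|^2+\|\mathbf q'-\mathbf a'+\mu\mathbf q\|^2. \tag{3.2}
$$

*In particular, $(\mathbf u,\mathbf u')$ is a projection, and it is the only one if $r>0$.*

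*Proof.* We have $\mathbf u^\top\mathbf u'=\mu-\mu=0$, so $(\mathbf u,\mathbf u')\in\Omega$. On $\Omega$,

$$
\begin{aligned}
\|\mathbf q-\mathbf a\|^2&=1+\|\mathbf a\|^2-2\mathbf q^\top\mathbf a,\\
\|\mathbf q'-\mathbf a'\|^2&=\|\mathbf q'-\mathbf a'+\mu\mathbf q\|^2+2\mu\,\mathbf q^\top\mathbf a'-\mu^2 .
\end{aligned}
$$

Adding these and using $-2\mathbf q^\top\mathbf w_\mu=-2r\,\mathbf q^\top\mathbf u=r\|\mathbf q-\mathbf u\|^2-2r$ gives

$$
D(\mathbf q,\mathbf q')=(1+\|\mathbf a\|^2-\mu^2-2r)+r\|\mathbf q-\mathbf u\|^2+\|\mathbf q'-\mathbf a'+\mu\mathbf q\|^2 .
$$

Both squares vanish at $(\mathbf u,\mathbf u')$ and at no other point. This proves (3.2) and the last assertion. □

These two lemmas solve the projection problem. It remains to recognize their solution in the algorithm of [5], which uses the polynomial

$$
\begin{aligned}
P(\mu)&=(\mathbf w_\mu^\top\mathbf a')^2-\mu^2\|\mathbf w_\mu\|^2\\
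&=-\|\mathbf a'\|^2\mu^4+2\mathbf a^\top\mathbf a'\mu^3+(\|\mathbf a'\|^4-\|\mathbf a\|^2)\mu^2-2\mathbf a^\top\mathbf a'\|\mathbf a'\|^2\mu+(\mathbf a^\top\mathbf a')^2 .
\end{aligned}
$$

The second line shows that $P$ has at most four roots unless $\mathbf a=\mathbf a'=\mathbf 0$.

> **Algorithm 1** (Li, Chen and Li [5]).
>
> 1. Find all real roots $\mu$ of $P$.
> 2. For a root $\mu\ne0$, determine $\lambda$ from $(\lambda+1)\mu-\mu^3+\mu\|\mathbf a'\|^2-\mathbf a^\top\mathbf a'=0$. If $\mu=0$ is a root, take both solutions $\lambda$ of $(\lambda+1)^2=\|\mathbf a\|^2$.
> 3. For each pair $(\mu,\lambda)$, form the candidate
> $$\mathbf q=\frac{\mathbf a-\mu\mathbf a'}{\lambda+1-\mu^2},\qquad \mathbf q'=\frac{-\mu\mathbf a+(\lambda+1)\mathbf a'}{\lambda+1-\mu^2}.$$
> 4. Return a candidate with the smallest value of $D$.

**Theorem 3.3.** *Suppose that $\mathbf a\ne\kappa\mathbf a'$ for all $\kappa\in\mathbb R$. Then every candidate in Algorithm 1 is well defined and belongs to $\Omega$, and the algorithm returns the unique projection of $(\mathbf a,\mathbf a')$.*

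*Proof.* Put $s=\lambda+1-\mu^2$. Steps 1 and 2 list exactly the real solutions $(\mu,s)$ of

$$
\mu s=\mathbf w_\mu^\top\mathbf a',\qquad s^2=\|\mathbf w_\mu\|^2. \tag{3.3}
$$

Indeed, for $\mu\ne0$, Step 2 is the first equation, and it turns $P(\mu)$ into $\mu^2(s^2-\|\mathbf w_\mu\|^2)$. For $\mu=0$, Step 1 is the first equation and Step 2 is the second.

By hypothesis $\mathbf w_\mu\neq\mathbf 0$, so $s\ne0$, and Step 3 reads $\mathbf q=\mathbf w_\mu/s$, $\mathbf q'=\mathbf a'-\mu\mathbf q$. By (3.3), $\|\mathbf q\|=1$ and $\mathbf q^\top\mathbf a'=\mu$, so every candidate lies in $\Omega$. The pair $(\mu,r)$ from Lemma 3.1 solves (3.3) and has $r=\|\mathbf w_\mu\|>0$. Its candidate is $(\mathbf u,\mathbf u')$, the unique projection by Lemma 3.2, so Step 4 returns it. □

This proves [5, Theorem 3.2]. The same lemmas remove the need to compare candidates, and they cover the inputs that the theorem excludes.

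**Corollary 3.4.**

(i) *Under the hypothesis of Theorem 3.3, $P$ has exactly one real root with $\mu\,\mathbf w_\mu^\top\mathbf a'\ge0$. For this root, the projection is $(\mathbf u,\mathbf a'-\mu\mathbf u)$ with $\mathbf u=\mathbf w_\mu/\|\mathbf w_\mu\|$.*

(ii) *Suppose that $\mathbf a=\kappa\mathbf a'$, where we take $\kappa=0$ if $\mathbf a'=\mathbf 0$. If $|\kappa|>\|\mathbf a'\|$, the unique projection is $(\mathbf a/\|\mathbf a\|,\mathbf 0)$. If $|\kappa|\le\|\mathbf a'\|$, the projections are exactly the points $(\mathbf q,\mathbf a'-\kappa\mathbf q)$ with $\|\mathbf q\|=1$ and $\mathbf q^\top\mathbf a'=\kappa$.*

*Proof.* (i) The two conditions on $\mu$ together are equivalent to $\mathbf w_\mu^\top\mathbf a'=\mu\|\mathbf w_\mu\|$, which is (3.1) with $r=\|\mathbf w_\mu\|>0$. A solution exists by Lemma 3.1. By Lemma 3.2, every solution gives the same $\mathbf u$, and hence the same $\mu=\mathbf u^\top\mathbf a'$.

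(ii) If $|\kappa|>\|\mathbf a'\|$, apply Lemma 3.2 with $\mathbf u=\mathbf a/\|\mathbf a\|$, $\mu=\operatorname{sign}(\kappa)\|\mathbf a'\|$ and $r=(|\kappa|-\|\mathbf a'\|)\|\mathbf a'\|>0$. Otherwise, apply it with $\mu=\kappa$ and $r=0$. Then (3.2) shows that the projections are the points of $\Omega$ with $\mathbf q'=\mathbf a'-\kappa\mathbf q$. □

**Example 3.5.** Take $\mathbf a=(1,0,0,0)$ and $\mathbf a'=(10,10,10,10)$, as in [5, Example 3.4]. The fixed point equation is

$$
10-400\mu=\mu\sqrt{1-20\mu+400\mu^2},
$$

with solution $\mu\approx0.024946$. Hence

$$
\mathbf u\approx(0.8666,-0.2881,-0.2881,-0.2881),\qquad \mathbf u'\approx(9.9784,10.0072,10.0072,10.0072),
$$

in agreement with [5].

## 4 The Proximal Linearized Algorithm

Given dual quaternions $\breve{\boldsymbol a}_i,\breve{\boldsymbol b}_i$ for $i=1,\dots,m$, hand-eye calibration asks for a unit dual quaternion $\breve{\boldsymbol q}$ with $\breve{\boldsymbol a}_i\breve{\boldsymbol q}=\breve{\boldsymbol q}\breve{\boldsymbol b}_i$. Each residual is real-linear in $\mathbf x=\operatorname{vec}\breve{\boldsymbol q}$, say $\operatorname{vec}(\breve{\boldsymbol a}_i\breve{\boldsymbol q}-\breve{\boldsymbol q}\breve{\boldsymbol b}_i)=\boldsymbol M_i\mathbf x$. The least squares problem is therefore to minimize

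$$
f(\mathbf x)=\tfrac12\mathbf x^\top\boldsymbol H\mathbf x+i_\Omega(\mathbf x),\qquad \boldsymbol H=\sum_{i=1}^m\boldsymbol M_i^\top\boldsymbol M_i ,
$$

where $i_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. We use only that $\boldsymbol H$ is symmetric and positive semidefinite.

For $\mathbf x\in\Omega$, the regular subdifferential $\partial i_\Omega(\mathbf x)$ consists of the vectors $\mathbf v$ with $\mathbf v^\top(\mathbf z-\mathbf x)\le o(\|\mathbf z-\mathbf x\|)$ as $\mathbf z\to\mathbf x$ in $\Omega$; see [9]. It is contained in the limiting subdifferential, so the results below hold for either notion.

Fix $\eta>0$ and let

$$
\underline\kappa=\min\{1,\,2^{-\lceil\log_2(\|\boldsymbol H\|+\eta)\rceil}\},\qquad\text{so that}\qquad \underline\kappa^{-1}\ge\|\boldsymbol H\|+\eta .
$$

The minimum with $1$ matters only if $\|\boldsymbol H\|+\eta\le\frac12$. In that case, the lower endpoint of the step sizes printed in [5] would exceed the initial step size.

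> **Algorithm 2** (Li, Chen and Li [5]). Choose $\mathbf x_1\in\mathbb R^8$ and set $\kappa_0=1$. For $t=1,2,\dots$, try the step sizes $\kappa=\kappa_{t-1},\kappa_{t-1}/2,\dots,\underline\kappa$ in turn, computing a projection $\mathbf x^+$ of $\mathbf x_t-\kappa\boldsymbol H\mathbf x_t$ for each. As soon as
> $$f(\mathbf x^+)\le f(\mathbf x_t)-\frac\eta2\|\mathbf x^+-\mathbf x_t\|^2, \tag{4.1}$$
> set $\kappa_t=\kappa$ and $\mathbf x_{t+1}=\mathbf x^+$.

Section 3 supplies a projection for every input, and any choice is allowed when there are several. Descent and approximate stationarity both follow from one inequality, (4.2) below.

**Lemma 4.1.** *Let $\mathbf x\in\Omega$ and $\kappa\ge\underline\kappa$. Let $\mathbf x^+$ be a projection of $\mathbf y=\mathbf x-\kappa\boldsymbol H\mathbf x$, and put $\mathbf d=\mathbf x^+-\mathbf x$. Then*

$$
f(\mathbf x^+)\le f(\mathbf x)-\tfrac12(\kappa^{-1}-\|\boldsymbol H\|)\|\mathbf d\|^2,\qquad
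\operatorname{dist}(0,\boldsymbol H\mathbf x^++\partial i_\Omega(\mathbf x^+))\le\|\mathbf d\|/\underline\kappa .
$$

*Proof.* Put $\mathbf v=(\mathbf y-\mathbf x^+)/\kappa=-\boldsymbol H\mathbf x-\mathbf d/\kappa$. Expanding $\|\mathbf z-\mathbf y\|^2\ge\|\mathbf x^+-\mathbf y\|^2$ gives

$$
\mathbf v^\top(\mathbf z-\mathbf x^+)\le\frac1{2\kappa}\|\mathbf z-\mathbf x^+\|^2\qquad\text{for all }\mathbf z\in\Omega. \tag{4.2}
$$

Taking $\mathbf z=\mathbf x$ gives $\mathbf d^\top\boldsymbol H\mathbf x\le-\|\mathbf d\|^2/(2\kappa)$. The first claim follows, because $f(\mathbf x^+)-f(\mathbf x)=\mathbf d^\top\boldsymbol H\mathbf x+\frac12\mathbf d^\top\boldsymbol H\mathbf d$.

Letting $\mathbf z\to\mathbf x^+$ shows that $\mathbf v\in\partial i_\Omega(\mathbf x^+)$, and we have $\boldsymbol H\mathbf x^++\mathbf v=(\boldsymbol H-\kappa^{-1}I)\mathbf d$. The second claim follows, because $\kappa^{-1}$ and all eigenvalues of $\boldsymbol H$ lie in $[0,\underline\kappa^{-1}]$. □

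**Theorem 4.2.** *For every starting point, each line search in Algorithm 2 succeeds, and*

$$
\sum_{t=3}^\infty\operatorname{dist}(0,\boldsymbol H\mathbf x_t+\partial i_\Omega(\mathbf x_t))^2\le\frac{2f(\mathbf x_2)}{\eta\,\underline\kappa^2}<\infty .
$$

*In particular, $\operatorname{dist}(0,\boldsymbol H\mathbf x_t+\partial i_\Omega(\mathbf x_t))\to0$ along the whole sequence.*

*Proof.* If $\mathbf x_1\notin\Omega$, the first test (4.1) holds because $f(\mathbf x_1)=+\infty$. All later iterates lie in $\Omega$. At a point of $\Omega$, the first estimate of Lemma 4.1 shows that (4.1) holds at the latest for $\kappa=\underline\kappa$.

Since $f\ge0$, summing (4.1) gives $\sum_{t\ge2}\|\mathbf x_{t+1}-\mathbf x_t\|^2\le2f(\mathbf x_2)/\eta$. The second estimate of Lemma 4.1 completes the proof. □

Restricting to bounded subsequences gives [5, Theorem 4.3]. As in [5], the conclusion concerns stationarity. It does not assert that the iterates approach a global minimizer.

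## 5 Conclusion

The projection onto the unit dual quaternion set is governed by the scalar fixed point problem (3.1) and the identity (3.2). When the standard part is not a real multiple of the dual part, they show that the quartic algorithm of Li, Chen and Li is correct, that its answer is unique, and that a sign test selects the right root. They also give all projections of the remaining inputs. Every subproblem of the proximal linearized algorithm is thus solved, and the standard descent argument shows that its stationarity residuals tend to zero.
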